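# SIGNAL RECONSTRUCTION WITH SIDE INFORMATION AT POSITIVE DISTORTION: THE WORST-CASE VALUE OF AN INFORMED ENCODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much an encoder can gain from side information when it designs linear measurements. The signal and the side information follow a joint Gaussian mixture model (GMM) with $K$ classes and arbitrary covariance matrices. The known conditions for the minimum mean-squared error (MMSE) to vanish at low noise are extended to non-asymptotic error bounds. We then compare, in the low-noise limit, the best kernel with $r+p$ rows designed without the side information and the best kernel with $r\ge1$ rows designed with it. The worst-case ratio of their errors, over sources of all dimensions, is infinite for $p\le1$ and $K\ge2$. For $p\ge2$ it lies, up to universal constants, between $K^{2/p}$ and $\min\{1+r/p,K^2\}K^{2/p}$. It has exact order $(1+r/p)K^{2/p}$ when $K\ge(1+r/p)^3$ and $p\ge\max\{2,\log(1+r/p)\}$. The corresponding ratio between random and designed kernels has this exact order for all $K$, $r\ge1$ and $p\ge2$.

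*Index Terms*— Compressive sensing, side information, kernel design, Gaussian mixture models, error floor.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from a small number of linear measurements. A correlated signal, called *side information*, is often available as well. The decoder can use it for reconstruction, and the encoder may also be able to use it to choose the measurements.

For GMM signals, Renna et al. determined to within one the number of measurements for which the MMSE vanishes at low noise, first without side information [2] and then with it [3]. Later work considered the design of measurements of the side information itself [4]. Encoder side information has also been studied for sparse signals under basis pursuit [5].

The starting point of this paper is the theorem of Chen, Renna and Rodrigues [1]. Let $s$ be the largest rank of a class covariance conditioned on the side information. They show that $s$ designed measurements are necessary and $s+1$ are sufficient, whether or not the encoder sees the side information. An informed encoder thus saves at most one measurement. This statement concerns zero distortion only. For full-rank covariances and a compressive kernel it says just that the error does not vanish.

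Error bounds at positive distortion are available for random kernels. For a single Gaussian, Yu and Sapiro [6] compare the error with the tail of the spectrum beyond $r$ eigenvalues. With $r+p$ Gaussian measurements the relevant factor is $1+r/(p-1)$, known from randomized linear algebra [7] and analyzed sharply in [8]. A union of $K$ subspaces of dimension $r$ is stably embedded by $O(r+\log K)$ measurements [9]. For general priors, posterior sampling succeeds with high probability once the number of measurements exceeds a multiple of a logarithmic covering number [10], [11]. The expansions for approximately low-rank GMMs in [3] are asymptotic in the size of the perturbation. None of these results determines the loss caused by withholding side information from an optimal encoder.

We therefore consider the following question, whose counterpart in source coding is the Wyner–Ziv rate loss [12]:

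- *At positive distortion, how many extra measurements compensate for the absence of side information at the encoder, and to what accuracy?*

We first bound the MMSE of every joint GMM at every noise level, and recover the theorem of [1] as a limiting case. We then construct sources that are hard for every kernel designed without the side information. For $K\ge2$, exactly two extra measurements are needed to keep the ratio of the low-noise errors bounded over all $K$-class sources. With $p\ge2$ extra measurements, we determine the worst-case loss in decibels up to universal multiplicative and additive constants.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $(\cdot)^\dagger$ the pseudoinverse, and $\mathrm e_1$ the first coordinate vector. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\mathrm{mmse}(a\mid b)=\mathbb E\|a-\mathbb E[a\mid b]\|^2$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. Logarithms are natural.

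## II. MODEL

We use the model of [1]. A signal $x_1\in\mathbb R^{n_1}$ is observed through
$$y=\Phi x_1+w,\qquad \Phi\in\mathbb R^{m\times n_1},\qquad w\sim\mathcal N(0,\sigma^2I). \tag{1}$$
The decoder knows $\Phi$ and the side information $x_2\in\mathbb R^{n_2}$. The class label $\kappa$, which is a pair of labels in [1], takes $K$ values with positive probability. Given $\kappa=k$, the pair $(x_1,x_2)$ is Gaussian and possibly degenerate.

Given $\kappa=k$ and $x_2$, the signal has law $\mathcal N(\mu_k(x_2),\Sigma_k)$. Here $\mu_k$ is affine, and $\Sigma_k$ is the generalized Schur complement of the covariance of $x_2$ in the joint covariance of class $k$. The rank of $\Sigma_k$ is the difference of the ranks of these two matrices, so the threshold in [1] is $s=\max_k\operatorname{rank}\Sigma_k$. With eigenvalues in decreasing order, define
$$\tau_k(r)=\sum_{j>r}\lambda_j(\Sigma_k),\qquad T_r=\mathbb E[\tau_\kappa(r)]. \tag{2}$$

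A kernel with $m$ rows is *feasible* if $\operatorname{tr}(\Phi\Phi^T)\le m$. We consider $\mathrm{mmse}(x_1\mid y,x_2)$ in three scenarios:

1) $\mathrm{MMSE}_{\rm rand}(m,\sigma^2)$ is its average over kernels with independent $\mathcal N(0,1/n_1)$ entries.

2) $\mathrm{MMSE}_{\rm d}(m,\sigma^2)$ is its infimum over feasible kernels that do not depend on $x_2$.

3) $\mathrm{MMSE}_{\rm ed}(m,\sigma^2)$ is its infimum when a feasible kernel is chosen for each value of $x_2$.

These quantities are nondecreasing in $\sigma^2$. Their limits as $\sigma^2\to0$ are the *error floors* $D_{\rm rand}(m)$, $D_{\rm d}(m)$ and $D_{\rm ed}(m)$. The worst-case gains from encoder side information and from design are
$$\Lambda_{\rm enc}(K,r,p)=\sup\frac{D_{\rm d}(r+p)}{D_{\rm ed}(r)},\qquad \Lambda_{\rm des}(K,r,p)=\sup\frac{D_{\rm rand}(r+p)}{D_{\rm d}(r)}. \tag{3}$$
The suprema run over all joint GMMs with at most $K$ classes, of any dimensions $n_1\ge r+p$ and $n_2$, for which the denominator is positive.

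## III. ERROR FLOOR ANALYSIS

Our first result replaces the rank $s$ by the spectral tail $T_r$.

**Theorem 1:** Consider the model (1) with any joint GMM with $K$ classes. Let $r\ge0$, $p\ge1$, $r+p\le n_1$ and $\sigma^2>0$. Every kernel with $r$ rows has MMSE at least $T_r$, even if it depends on $x_2$. In particular,
$$T_r\le \mathrm{MMSE}_{\rm ed}(r,\sigma^2)\le \mathrm{MMSE}_{\rm d}(r,\sigma^2). \tag{4}$$
If $p\ge2$, then
$$\mathrm{MMSE}_{\rm rand}(r+p,\sigma^2)\le C\Big(1+\frac rp\Big)K^{2/p}\,(T_r+n_1\sigma^2), \tag{5}$$
$$\mathrm{MMSE}_{\rm d}(r+p,\sigma^2)\le C\min\Big\{1+\frac rp,\,K^2\Big\}K^{2/p}\,(T_r+n_1\sigma^2). \tag{6}$$
If $p=1$, there are a feasible kernel with $r+1$ rows, not depending on $x_2$, and an estimator $\hat x_1(y,x_2)$ such that
$$\big(\mathbb E\|x_1-\hat x_1\|\big)^2\le C(1+r)K^2\,(T_r+n_1\sigma^2). \tag{7}$$

*Proof:* See Appendices A and B. ∎

These bounds do not depend on the class means or on the leading $r$ eigenvalues. The proof also shows that $K^{2/p}(T_r+n_1\sigma^2)$ in (5) may be replaced by
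$$\mathbb E\big[\mathbb P(\kappa\mid x_2)^{-2/p}\,(\tau_\kappa(r)+n_1\sigma^2)\big]. \tag{8}$$
Side information at the decoder thus helps in two ways: it shortens the spectral tails, and it reduces the uncertainty about the class.

Theorem 1 contains [1, Theorem 1]. If $m<s$, then $T_m>0$, so both designs have a positive floor. If $m>s$, take $r=m-1$ in (7), so that $T_r=0$. Let $x_1'$ be a conditionally independent copy of $x_1$ given $(y,x_2)$. Then $\mathbb E\|x_1-x_1'\|\le2\,\mathbb E\|x_1-\hat x_1\|=O(\sigma)$, and Hölder's inequality gives
$$2\,\mathrm{mmse}(x_1\mid y,x_2)=\mathbb E\|x_1-x_1'\|^2\le(\mathbb E\|x_1-x_1'\|)^{2/3}\,(16\,\mathbb E\|x_1\|^4)^{1/3}\to0 .$$

The next theorem is our main result. It shows that the factors in Theorem 1 reflect real differences between the three scenarios.

**Theorem 2:** Let $K\ge1$ and $r\ge1$.

1) If $p\in\{0,1\}$ and $K\ge2$, then $\Lambda_{\rm enc}=\Lambda_{\rm des}=\infty$.

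2) If $p\ge2$, then for every real $a\in[1,1+r/p]$ with $a^2\log(ea)\le K$,
$$c\,a\left(\frac{K}{a^2\log(ea)}\right)^{2/p}\le\Lambda_{\rm enc}(K,r,p)\le C\min\Big\{1+\frac rp,\,K^2\Big\}K^{2/p}. \tag{9}$$

3) If $p\ge2$, then
$$\Lambda_{\rm des}(K,r,p)\asymp\Big(1+\frac rp\Big)K^{2/p}. \tag{10}$$

*Proof:* See Appendices C–E. ∎

**Corollary 1:** Let $K\ge1$, $r\ge1$ and $p\ge2$.

1) We have $\log(2+\Lambda_{\rm enc})\asymp1+\dfrac{\log K}{p}+\log\min\Big\{1+\dfrac rp,\,K\Big\}$.

2) We have $\Lambda_{\rm enc}\asymp(1+r/p)K^{2/p}$ if $r\le p$. The same holds if $K\ge(1+r/p)^3$ and $p\ge\log(1+r/p)$.

3) If $p\ge r+\log K$, then $\Lambda_{\rm enc}\le C$. Conversely, for each $A>0$ there are $K_A$ and $c_A>0$ such that $\Lambda_{\rm enc}\le A$ and $K\ge K_A$ imply $p\ge c_A(r+\log K)$.

*Proof:* See Appendix E. ∎

The single extra measurement that suffices at zero distortion therefore gives no uniform guarantee on the MMSE at positive distortion, even for two classes. Two extra measurements limit the loss to $CK^3$, whatever the rank and the dimensions. For fixed $K$ and $p\ge2$, the gain from design grows linearly in $r$, whereas the gain from encoder side information stays bounded.

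## IV. EXAMPLES

### IV-A. Polynomially decaying spectra

Suppose that $c_1j^{-\alpha}\le\lambda_j(\Sigma_k)\le c_2j^{-\alpha}$ for all $j\le n_1$ and all $k$, where $\alpha>1$ and $c_1>0$. All classes have full rank, so [1] gives no rate.

Let $\max\{4,2\log K\}\le m\le n_1/2$ and $n_1\sigma^2\le m^{1-\alpha}$. Apply the lower bound of Theorem 1 with $m$ rows, and apply (5) and (6) with $r=\lfloor m/2\rfloor$ and $p=m-r$. The MMSE is then of order $m^{1-\alpha}$ in all three scenarios, with constants depending only on $\alpha,c_1,c_2$.

### IV-B. Sources that attain the lower bounds

Let $r,p\ge1$, $m=r+p$ and $n=16m$. Fix $L>0$, $R\ge0$, an integer $N\ge1$, and matrices $U_1,\dots,U_{K_2}\in\mathbb R^{n\times r}$ with orthonormal columns. The class is a uniformly distributed pair $(i,j)\in\{1,\dots,K_1\}\times\{1,\dots,K_2\}$.

Take independent standard Gaussian vectors $u\in\mathbb R^r$, $z,\xi_1,\dots,\xi_{K_1}\in\mathbb R^n$ and $z'\in\mathbb R^N$, and write $\xi=(\xi_1,\dots,\xi_{K_1})$. Set
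$$v=LU_ju+R\xi_i+z,\qquad t=\frac1{\sqrt{2N}}\Big(\frac{i\,g}{K_1\sqrt m}+z'\Big), \tag{11}$$
$$x_1=(v,t),\qquad x_2=(j,\xi,g).$$
In *source E*, the vector $g\in\mathbb R^N$ is a further independent standard Gaussian vector. In *source D*, we take $K_2=1$ and $g=\sqrt N\,\mathrm e_1$. Both are joint GMMs with $K_1K_2$ classes, and both have $T_r>0$.

The block $t$ is a low-energy tag that carries the label $i$. An encoder that knows $g$ can add the tag to one of its $r$ measurements, and the decoder can then separate the two contributions. Other encoders learn little from the tag. For large $L$, they spend $r$ measurements on $u$ and must identify one of $K_1$ random codewords from the remaining $p$. This causes the factor $K^{2/p}$. A further factor arises because no single kernel is well conditioned on most of the subspaces.

## V. CONCLUSIONS

We have extended the measurement conditions of [1] to error bounds for arbitrary joint GMMs and noise levels. In the low-noise limit, and for $p\ge2$ extra measurements, we have determined the worst-case gain from design up to a constant factor. We have done the same for the gain from encoder side information in the ranges of Corollary 1, and determined the order of $\log(2+\Lambda_{\rm enc})$ in all ranges.

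The results have three limitations.

- The bounds (9) do not match in every range. For fixed $p\ge2$, they place $\sup_r\Lambda_{\rm enc}$ between $c\max\{K^{2/p},\sqrt{K/\log(eK)}\}$ and $CK^{2+2/p}$. We have not determined the exponent.
- The lower bounds use sources of large dimension and concern error floors. We make no optimality claim for the term $n_1\sigma^2$.
- We do not address the zero-distortion boundary case $m=s$.

## APPENDIX

### A. Decoding near a union of subspaces

The decoder below follows the classify-and-reconstruct principle of [2], [6], with weights as in penalized model selection [13]. For $K=1$ and $p\ge2$, the bound is known with the exact constant [8].

**Lemma 1:** Let $\mathcal A_1,\dots,\mathcal A_K\subset\mathbb R^n$ be affine subspaces of dimension $r\ge0$, and let $\omega_k>0$ satisfy $\sum_k\omega_k\le1$. Let $p\ge1$, $m=r+p$ and $\nu>0$. For fixed $x$, observe $y=Gx+\nu w$, where $G\in\mathbb R^{m\times n}$ and $w$ are independent and standard Gaussian.

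Let $\hat x_k$ minimize $\|y-Gx'\|$ over $x'\in\mathcal A_k$, with minimum $\rho_k$. Let $\hat k$ minimize $\omega_k^{-1/p}\rho_k$, and put $\hat x=\hat x_{\hat k}$. Then, with $q=\min\{p,2\}$, for every $l$,
$$\big(\mathbb E\|x-\hat x\|^q\big)^{2/q}\le C\,\frac mp\,\omega_l^{-2/p}\big(\operatorname{dist}(x,\mathcal A_l)^2+\nu^2\big). \tag{12}$$

*Proof:* Replace $G$, $x$ and $\mathcal A_k$ by $[G,w]$, $(x,\nu)$ and $\mathcal A_k\times\{0\}$. This leaves the decoder unchanged and can only increase the error. We may therefore assume that $y=Gx$ and $d_k:=\operatorname{dist}(x,\mathcal A_k)>0$. The last factor in (12) becomes $d_l^2$.

Let $U_k$ be an orthonormal basis of the direction space of $\mathcal A_k$. Write $x$ minus its projection onto $\mathcal A_k$ as $d_kv_k$, where $v_k$ is a unit vector orthogonal to $\operatorname{Im}U_k$. Then $M_k=GU_k$ and $g_k=Gv_k$ are independent and standard Gaussian. Let $Q_k$ be the orthogonal projector onto $(\operatorname{Im}M_k)^\perp$, and put $h_k=Q_kg_k$. Solving the least-squares problem gives
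$$\rho_k=d_k\|h_k\|,\qquad\|x-\hat x_k\|^2=d_k^2Y_k,\qquad Y_k=1+\|M_k^\dagger g_k\|^2 .$$

The variable $\|h_k\|^2$ has law $\chi^2_p$ and is independent of $(M_k,(I-Q_k)g_k)$, hence of $Y_k$. Bounding the Gaussian density by its maximum gives
$$\mathbb P(\chi_p^2\le\theta)\le\frac{(\theta/2)^{p/2}}{\Gamma(p/2+1)}\le\Big(\frac{e\theta}p\Big)^{p/2}. \tag{13}$$

For $r\ge1$, the variable $Y_k-1$ is distributed as $\gamma^T(M_k^TM_k)^{-1}\gamma$, with $\gamma\sim\mathcal N(0,I_r)$ independent of $M_k$. This is the law of a ratio $\chi^2_r/\chi^2_{p+1}$ of independent variables [14, Theorem 3.2.12]. So $1/Y_k$ has the beta law with parameters $(p+1)/2$ and $r/2$. For $0<\alpha<(p+1)/2$,
$$\mathbb EY_k^\alpha=\frac{\Gamma(\frac{p+1}2-\alpha)}{\Gamma(\frac{p+1}2)}\cdot\frac{\Gamma(\frac{m+1}2)}{\Gamma(\frac{m+1}2-\alpha)}\le\frac{\Gamma(\frac{p+1}2-\alpha)}{\Gamma(\frac{p+1}2)}\,m^\alpha. \tag{14}$$
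This also holds for $r=0$, where $Y_k=1$. By Stirling's formula, $\mathbb EY_k^{p/2}\le(Cm/p)^{p/2}$.

*Case $p\ge3$.* Put $X_k=\omega_k^{2/p}Y_k/\|h_k\|^2$ and $X=\max_kX_k$. By (13) and (14),
$$\mathbb P(X>\theta)\le\sum_k\omega_k\Big(\frac e{p\theta}\Big)^{p/2}\mathbb EY_k^{p/2}\le\Big(\frac{Cm}{p^2\theta}\Big)^{p/2}.$$
Since $p/2\ge3/2$, it follows that $\|X\|_{L^{5/4}}\le Cm/p^2$. By the choice of $\hat k$,
$$\|x-\hat x\|^2=\omega_{\hat k}^{-2/p}\rho_{\hat k}^2X_{\hat k}\le\omega_l^{-2/p}d_l^2\|h_l\|^2X .$$
Hölder's inequality and $\|\chi^2_p\|_{L^5}\le p+8$ give (12).

*Case $p\in\{1,2\}$.* Fix $k$ and put $\theta=(\omega_l/\omega_k)^{1/p}$. We claim that
$$\mathbb E\big[\|x-\hat x_k\|^p\,\mathbf 1\{\theta\rho_k\le\rho_l\}\big]\le Cm^{p/2}(d_l/\theta)^p=Cm^{p/2}d_l^p\,\omega_k/\omega_l. \tag{15}$$
Since $\hat k=k$ implies $\theta\rho_k\le\rho_l$, summing (15) over $k$ proves (12).

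If $\theta d_k\le2d_l$, the claim follows from (14). Assume now that $\theta d_k>2d_l$.

Let $\mathcal V=\operatorname{Im}U_l\cap v_k^\perp$, and let $\tilde Q$ project orthogonally onto $(G\mathcal V)^\perp$. Then $\operatorname{rank}\tilde Q\le p+1$ and $\rho_l\le d_l\|\tilde Qg_l\|$. Moreover $g_l$ is independent of $\tilde Q$, because $v_l\perp\mathcal V$. Thus $\|\tilde Qg_l\|^2$ is chi-squared with at most three degrees of freedom.

Put $G'=G-h_kv_k^T$. This matrix agrees with $G$ on $v_k^\perp$ and maps $v_k$ to $(I-Q_k)g_k$. It therefore determines $Y_k$, $\tilde Q$ and $Z:=\|\tilde QG'v_l\|$. Conditionally on $G'$, the variable $\|h_k\|^2$ still has law $\chi_p^2$. Also
$$\big|Z-\|\tilde Qg_l\|\big|\le\|h_k\|,$$
so $\mathbb EZ^{5p}\le C$.

On the event in (15) we have $\theta d_k\|h_k\|\le d_l(Z+\|h_k\|)$, and hence $\|h_k\|\le2d_lZ/(\theta d_k)$. Conditioning on $G'$ and using (13), the left side of (15) is at most
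$$C(d_l/\theta)^p\,\mathbb E[Y_k^{p/2}Z^p]\le C(d_l/\theta)^p\,(\mathbb EY_k^{5p/8})^{4/5}(\mathbb EZ^{5p})^{1/5}.$$
As $5p/8<(p+1)/2$, the bound (14) proves the claim. ∎

### B. Proof of Theorem 1

The next lemma is an auxiliary tool for which we claim no novelty. Its proof combines the maximal-volume principle [15] with the use of Bernstein's inequality in Ortega-Moreno's plank theorem [16].

**Lemma 2:** If $U_1,\dots,U_K\in\mathbb R^{n\times r}$ have orthonormal columns, there is $\Psi\in\mathbb R^{r\times n}$ with orthonormal rows such that $\|(\Psi U_k)^{-1}\|\le K$ for all $k$.

*Proof:* Choose $\Psi$ with orthonormal rows to maximize $\prod_k|\det(\Psi U_k)|$. The maximum is positive, since a generic $\Psi$ makes every factor nonzero. For unit vectors $a\in\mathbb R^r$ and $b\in\ker\Psi$, the matrix
$$\Psi_\theta=\Psi+a\big((\cos\theta-1)a^T\Psi+\sin\theta\,b^T\big)$$
has orthonormal rows. With $\alpha_k=b^TU_k(\Psi U_k)^{-1}a$, the matrix determinant lemma gives
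$$f(\theta):=\prod_k\frac{\det(\Psi_\theta U_k)}{\det(\Psi U_k)}=\prod_k(\cos\theta+\alpha_k\sin\theta).$$
This trigonometric polynomial has degree at most $K$ and satisfies $|f|\le1=f(0)$. Hence $\sum_k\alpha_k=f'(0)=0$, and Bernstein's inequality gives $K+\sum_k\alpha_k^2=-f''(0)\le K^2$.

So the component of $U_k(\Psi U_k)^{-1}a$ in $\ker\Psi$ has squared norm at most $K^2-K$. Its orthogonal component is the unit vector $\Psi^Ta$. Therefore $\|(\Psi U_k)^{-1}a\|^2\le K^2-K+1\le K^2$. ∎

*The lower bound.* Reveal $\kappa$ and the noiseless vector $\Phi x_1$ to the decoder. Given $x_2$ and $\kappa=k$, the error covariance is $\Sigma_k^{1/2}(I-P)\Sigma_k^{1/2}$, where $P$ is an orthogonal projector of rank at most $r$. Its trace is at least $\tau_k(r)$. Averaging proves the bound, and (4) follows.

*Random kernels.* Let $U_k$ contain $r$ leading orthonormal eigenvectors of $\Sigma_k$, and put $\mathcal A_k=\mu_k(x_2)+\operatorname{Im}U_k$. Then
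$$\mathbb E[\operatorname{dist}(x_1,\mathcal A_\kappa)^2\mid\kappa,x_2]=\tau_\kappa(r).$$
Apply Lemma 1 conditionally on $(x_1,x_2,\kappa)$, with $l=\kappa$ and $\nu^2=n_1\sigma^2$. The weights $\omega_k=1/K$ give (5). The weights $\omega_k=\mathbb P(\kappa=k\mid x_2)$ give (8), after discarding classes of weight zero.

*Feasible kernels.* Use $G/\sqrt{2n_1}$ instead, so that $\nu^2=2n_1\sigma^2$. By Markov's inequality this kernel is feasible with probability at least $1/2$. Some feasible realization therefore has expected error at most twice the average over $G$. This proves (6) with the factor $1+r/p$. For $p=1$, the same argument with $q=1$ and Jensen's inequality proves (7).

*The factor $K^2$.* We may assume $r\ge1$. Take the first $r$ rows of the kernel to be $\Psi$ from Lemma 2. From their output $y'=\Psi x_1+w'$, form the candidates
$$\tilde x_k=\mu_k(x_2)+U_k(\Psi U_k)^{-1}\big(y'-\Psi\mu_k(x_2)\big).$$
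With $\varepsilon=(I-U_\kappa U_\kappa^T)(x_1-\mu_\kappa(x_2))$, we have
$$x_1-\tilde x_\kappa=\varepsilon-U_\kappa(\Psi U_\kappa)^{-1}(\Psi\varepsilon+w').$$
Consequently $\mathbb E\|x_1-\tilde x_\kappa\|^2\le(1+K^2)T_r+K^2r\sigma^2$.

Take the other $p$ rows to be $G/\sqrt{2n_1}$, with $G\in\mathbb R^{p\times n_1}$ standard Gaussian. Apply Lemma 1 to the $K$ points $\tilde x_k$, regarded as affine subspaces of dimension zero, conditionally on $(x_1,x_2,\kappa,w')$. The mean-squared error is at most $CK^{2+2/p}(T_r+n_1\sigma^2)$. Selecting a feasible realization of $G$ as before completes the proof of (6). ∎

### C. Analysis of the sources in Section IV-B

Let $\mathcal O$ be the compact set of $m\times n$ matrices with orthonormal rows. For $\Phi\in\mathcal O$, put
$$B(\Phi,U)=n-m-r+\operatorname{tr}\big[(U^T\Phi^T\Phi U)^{-1}\big],$$
with $B=\infty$ if the inverse does not exist. Since $U^T\Phi^T\Phi U\preceq I$, we always have $B\ge n-m\ge n/2$.

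Consider Shannon's random code with $K_1$ equiprobable codewords $R\eta_k$, where the $\eta_k\sim\mathcal N(0,I_p)$ are independent. Let $\beta$ be its average error probability under maximum-likelihood decoding in $\mathcal N(0,I_p)$ noise.

**Lemma 3:** Fix $U_j=U$ in (11). If $L\to\infty$ and $\Phi\to\Phi_0$ in $\mathcal O$ along a sequence, then
$$\liminf\ \mathrm{mmse}(v\mid\Phi v,\xi)\ge(1+\beta R^2)\,B(\Phi_0,U). \tag{16}$$
For $p\ge2$ and any $K_1$, one can choose $R$ so that $1+\beta R^2\ge K_1^{2/p}/16$. For $p=1$ and $K_1=2$, we have $\beta R^2\to\infty$ as $R\to\infty$.

*Proof:* Put $\Sigma=I+L^2UU^T$ and $M=\Phi_0U$.

Suppose first that $Ma=0$ for a unit vector $a$. The vector $b=(I-\Phi^T\Phi)Ua$ lies in $\ker\Phi$ and tends to $Ua$, so $b^T\Sigma^{-1}b\to0$. Revealing $i$ and $v$ modulo $b$ still leaves the error $\|b\|^2/(b^T\Sigma^{-1}b)$. This tends to infinity, so (16) holds.

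Now let $M$ have full column rank. Put $S=\Phi\Sigma\Phi^T$ and $H=I-\Sigma\Phi^TS^{-1}\Phi$. Given $i$, $\xi$ and $\Phi v$, the vector $v$ has mean $(I-H)v+RH\xi_i$ and covariance $H\Sigma H^T$. The first term of this mean depends only on $\Phi v$. The law of total variance and $\Sigma\succeq I$ give
$$\mathrm{mmse}(v\mid\Phi v,\xi)\ge\|H\|_F^2+\frac{R^2}2\,\mathbb E\sum_{k,l}\pi_k\pi_l\|H(\xi_k-\xi_l)\|^2. \tag{17}$$
Here the posterior probabilities of the labels can be written as
$$\pi_k\propto\exp\big(-\tfrac12\|\zeta+RS^{-1/2}\Phi(\xi_i-\xi_k)\|^2\big),$$
with $\zeta\sim\mathcal N(0,I_m)$ independent of $(i,\xi)$. We use the same $\zeta$ along the whole sequence.

Let $Q$ be the rank-$p$ orthogonal projector onto $(\operatorname{Im}M)^\perp$. Since $S=I+L^2(\Phi U)(\Phi U)^T$,
$$S^{-1/2}\to Q,\qquad H\to H_0=I-UM^\dagger\Phi_0-\Phi_0^TQ\Phi_0 .$$
The map $H_0$ is the identity on $\ker\Phi_0$ and vanishes on $\operatorname{Im}(\Phi_0^TQ)$. For $a\in\operatorname{Im}M$, it sends $\Phi_0^Ta$ to $\Phi_0^Ta-UM^\dagger a$. This vector has squared norm $\|M^\dagger a\|^2-\|a\|^2$, because $\Phi_0^Ta$ is the projection of $UM^\dagger a$ onto the row space of $\Phi_0$. Summing over orthonormal bases of these three subspaces gives $\|H_0\|_F^2=B(\Phi_0,U)$.

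The $\pi_k$ converge pointwise to the posterior probabilities $\pi_k^0$ of the random code with codewords $RQ\Phi_0\xi_k$. Since $H_0\Phi_0^TQ=0$, these probabilities are independent of the vectors $H_0\xi_k$. By Fatou's lemma, the lower limit of the second term in (17) is at least
$$R^2\|H_0\|_F^2\,\mathbb E\Big[1-\sum_k(\pi_k^0)^2\Big]\ge R^2\|H_0\|_F^2\,\mathbb E\big[1-\max_k\pi_k^0\big]=\beta R^2\|H_0\|_F^2 .$$
This proves (16).

Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. Bounding a maximum by a Euclidean norm and using Jensen's inequality,
$$1-\beta=\frac1{K_1}\,\mathbb E\!\int\max_k\varphi(y-R\eta_k)\,dy\le K_1^{-1/2}\!\int\big(\mathbb E\,\varphi(y-R\eta_1)^2\big)^{1/2}dy=K_1^{-1/2}(1+2R^2)^{p/4}.$$
For $K_1\ge2$, choose $1+2R^2=(K_1/2)^{2/p}$. Then $\beta\ge1-2^{-1/2}>1/4$, and for $p\ge2$,
$$1+\beta R^2\ge(1+2R^2)/8\ge K_1^{2/p}/16 .$$
For $K_1=1$, take $R=0$. Finally, for $p=1$ and $K_1=2$, with $\zeta$ a standard Gaussian scalar,
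$$\beta=\mathbb P\big(\zeta>R|\eta_1-\eta_2|/2\big)=\pi^{-1}\arctan(\sqrt2/R),$$
so $\beta R^2\to\infty$. ∎

**Lemma 4:** Fix all parameters in (11) except $N$. For all sufficiently large $N$, source E satisfies
$$D_{\rm ed}(r)\le2n,\qquad D_{\rm d}(m)\ge\tfrac12\inf_{\Phi\in\mathcal O}\mathrm{mmse}(v\mid\Phi v,j,\xi),$$
and source D satisfies
$$D_{\rm d}(r)\le2n,\qquad D_{\rm rand}(m)\ge\tfrac12\,\mathbb E_\Phi\,\mathrm{mmse}(v\mid\Phi v,\xi),$$
with $\Phi$ uniform on $\mathcal O$. The lower bounds hold even for noiseless measurements.

*Proof of the upper bounds:* Use the $r$ measurements
$$U_j^Tv+\mathrm e_1\sqrt{2N}\,\langle g/\|g\|,t\rangle .$$
For source D this kernel does not depend on $x_2$. Its squared Frobenius norm is the constant $r+2N$, so a fixed rescaling makes it feasible. For small $\sigma$, the effective noise then has variance at most one. It therefore suffices to decode from
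$$y=U_j^Tv+\mathrm e_1(i\gamma+\zeta)+w,\qquad\gamma=\frac{\|g\|}{K_1\sqrt m},$$
where $\zeta=\langle g/\|g\|,z'\rangle$ and $w$ are standard Gaussian, independent of each other and of $(v,i,j,\xi,g)$.

Let $\hat\imath$ minimize $|\mathrm e_1^Ty-k\gamma|$ over $k\in\{1,\dots,K_1\}$. Set
$$\hat v=U_j(y-\hat\imath\gamma\,\mathrm e_1)+R(I-U_jU_j^T)\xi_{\hat\imath},\qquad\hat t=0 .$$
Then
$$v-\hat v=U_j\big[((\hat\imath-i)\gamma-\zeta)\mathrm e_1-w\big]+(I-U_jU_j^T)\big(z+R(\xi_i-\xi_{\hat\imath})\big).$$
With $a=\mathrm e_1^T(U_j^Tv+w)+\zeta$, the choice of $\hat\imath$ gives $|\hat\imath-i|\gamma\le2|a|$. The law of $a$ does not depend on $N$, and $\gamma\to\infty$ in probability. Hence $\mathbb P(\hat\imath\ne i)\to0$.

The same inequality bounds $\|v-\hat v\|$ by a square-integrable variable whose law does not depend on $N$. Therefore
$$\mathbb E\|v-\hat v\|^2\to1+r+(n-r)=n+1 .$$
Since $\mathbb E\|t\|^2\le1$, the total error is at most $2n$ for large $N$.

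*Proof of the lower bounds:* Split a kernel that does not depend on $x_2$ as $[\Phi',\Phi'']$, according to $(v,t)$. Let $\Pi$ project orthogonally onto the row space of $\Phi''$. Reveal both $\Phi'v$ and $\Pi t$ to the decoder.

Given $g$ and $i$, the vector $\sqrt{2N}\,\Pi t$ is independent of $(v,j,\xi)$. It has a Gaussian density $q_i$ on $\operatorname{Im}\Pi$ with identity covariance. The means are collinear, and the two extreme ones are at distance $\Delta\le\|\Pi g\|/\sqrt m$. Because $\log q_i$ is concave in $i$,
$$\int\min_iq_i=\int\min\{q_1,q_{K_1}\}\ge1-\Delta/\sqrt{2\pi}.$$

For fixed values of $g$ and $\Pi t$, any decoder is an estimator of $v$ from $(\Phi'v,j,\xi)$. Replacing each $q_i$ by $\min_iq_i$ in its risk shows that the risk is at least
$$\big(1-\mathbb E\Delta/\sqrt{2\pi}\big)\,\mathrm{mmse}(v\mid\Phi'v,j,\xi).$$

For source E, we have $\mathbb E\|\Pi g\|^2=\operatorname{rank}\Pi\le m$. For source D with a random kernel, the same identity holds on averaging over $\Phi''$, which is rotation invariant and independent of $\Phi'$. In both cases $\mathbb E\Delta\le1$, so the prefactor exceeds $1/2$.

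Finally, the last MMSE depends only on the row space of $\Phi'$, and it cannot increase when that space is enlarged to dimension $m$. ∎

### D. Subspaces that are hard for every kernel

The first step of the next proof is a variant of Szarek's large-deviation estimate for small singular values [17]. We prove the form that we need.

**Lemma 5:** There is a universal $b_0\ge2$ with the following property. Let $b\ge b_0$ be an integer, $p\ge1$, $r\ge3bp$, $m=r+p$, $n=16m$ and $J=\lceil600\,b^2\log(33b)\rceil$. Then there are $U_1,\dots,U_J\in\mathbb R^{n\times r}$ with orthonormal columns such that
$$\frac1J\sum_jB(\Phi,U_j)\ge\frac{nb}{528}\qquad\text{for every }\Phi\in\mathcal O .$$

*Proof:* Put $d=\lfloor r/b\rfloor\ge3p$ and $\lambda=d/b$, and note that $m\le3bd$. Define $F(M)=\operatorname{tr}[(M^TM+\lambda I)^{-1}]$.

*Step 1.* We show that a standard Gaussian $M\in\mathbb R^{m\times r}$ satisfies
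$$\mathbb P\big(F(M)<b/22\big)\le2e^{-d^2}. \tag{18}$$
Select $b$ disjoint blocks $M_1,\dots,M_b$ of $d$ columns each. Let $M_{-i}$ be $M$ with block $i$ deleted. The $i$th diagonal block of $(M^TM+\lambda I)^{-1}$ is $S_i^{-1}$, where
$$S_i=\lambda I+M_i^TD_iM_i,\qquad D_i=\lambda(M_{-i}M_{-i}^T+\lambda I)^{-1}\preceq I .$$
By eigenvalue interlacing,
$$\operatorname{tr}D_i=p+d+\lambda F(M_{-i})\le p+d+\lambda F(M).$$

Call block $i$ *exceptional* if $\operatorname{tr}D_i\le3d$ and $\operatorname{tr}(M_i^TD_iM_i)>10d^2$. Given $M_{-i}$,
$$\mathbb E\exp\big(\tfrac14\operatorname{tr}(M_i^TD_iM_i)\big)=\det(I-D_i/2)^{-d/2}\le\exp\big(\tfrac d2\operatorname{tr}D_i\big).$$
So each block is exceptional with probability at most $e^{3d^2/2-5d^2/2}=e^{-d^2}$.

Suppose that $F(M)<b/22$. Then $\operatorname{tr}D_i\le3d$ for every $i$. Each block that is not exceptional has $\operatorname{tr}S_i\le11d^2$, and hence $\operatorname{tr}S_i^{-1}\ge d^2/\operatorname{tr}S_i\ge1/11$. Since $F(M)\ge\sum_i\operatorname{tr}S_i^{-1}$, more than half of the blocks must be exceptional. Markov's inequality gives (18).

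*Step 2.* Let $G_1,\dots,G_J\in\mathbb R^{n\times r}$ be independent and standard Gaussian. For fixed $\Phi\in\mathcal O$, the probability that $F(\Phi G_j)<b/22$ for at least half of the indices is at most
$$2^J(2e^{-d^2})^{J/2}\le e^{-Jd^2/4},$$
since $d\ge3$. By the volume bound, $\mathcal O$ contains a $1/(11b)$-net in operator norm of size at most
$$(33b)^{mn}\le\exp\big(144\,b^2d^2\log(33b)\big).$$
By the choice of $J$, with probability greater than $1/2$ every point $\Phi'$ of the net has $F(\Phi'G_j)\ge b/22$ for at least half of the indices.

The singular values of $G_j$ lie within $\sqrt r+\theta$ of $\sqrt n$, except with probability at most $2e^{-\theta^2/2}$ [18, Theorem II.13]. Take $\theta=\sqrt m$. The singular values of all the $G_j$ then lie in $[2\sqrt m,6\sqrt m]$, except with probability at most $2Je^{-m/2}\le2Je^{-b}$. This is less than $1/2$ for $b\ge b_0$. Fix matrices for which both events hold.

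*Step 3.* Given $\Phi\in\mathcal O$, choose a nearest point $\Phi'$ of the net. Then
$$\|(\Phi-\Phi')G_j\|^2\le\frac{36m}{121b^2}\le\lambda .$$
Corresponding singular values $\varsigma$ of $\Phi G_j$ and $\varsigma'$ of $\Phi'G_j$ therefore satisfy $\varsigma^2+\lambda\le3(\varsigma'^2+\lambda)$. So $F(\Phi G_j)\ge b/66$ for at least half of the indices.

Put $U_j=G_j(G_j^TG_j)^{-1/2}$. Since $n\ge m+r$,
$$B(\Phi,U_j)\ge\operatorname{tr}\big[G_j^TG_j\,(G_j^T\Phi^T\Phi G_j)^{-1}\big]\ge4m\,F(\Phi G_j).$$
The average over $j$ is at least $mb/33=nb/528$. ∎

### E. Proofs of Theorem 2 and Corollary 1

The upper bounds in (9) and (10) follow from (4)–(6) by letting $\sigma^2\to0$.

For the lower bounds, let $K_1K_2\le K$. For each $L$, choose $N$ as in Lemma 4, and then let $L\to\infty$. For source E, take nearly minimizing kernels, pass to a convergent subsequence in $\mathcal O$, and apply (16) for each $j$. For source D, apply (16) for each fixed kernel and use Fatou's lemma. This gives
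$$\Lambda_{\rm enc}\ge\frac{1+\beta R^2}{4n}\inf_{\Phi\in\mathcal O}\frac1{K_2}\sum_jB(\Phi,U_j),\qquad\Lambda_{\rm des}\ge\frac{1+\beta R^2}{4n}\,\mathbb E_\Phi B(\Phi,U_1). \tag{19}$$

*Part 1.* For $p=1$, take $K_1=2$ and $K_2=1$, use $B\ge n/2$, and let $R\to\infty$. The same sources settle $p=0$, because deleting a noiseless measurement cannot reduce the MMSE.

*Part 2.* Put $\ell=a^2\log(ea)\ge1$ and $b=\lfloor a/100\rfloor$.

If $b<b_0$, then $a\le100b_0$. Take $K_1=K$ and $K_2=1$. By (19) and Lemma 3, $\Lambda_{\rm enc}\ge cK^{2/p}$. This implies (9), since $a$ is bounded by a universal constant.

If $b\ge b_0$, then $3bp\le(a-1)p\le r$, so Lemma 5 applies, and its $J$ satisfies $J\le\ell\le K$. Take $K_2=J$ and $K_1=\lfloor K/J\rfloor\ge K/(2\ell)$. Then (19) and Lemmas 3 and 5 give
$$\Lambda_{\rm enc}\ge c\,b\,K_1^{2/p}\ge c\,a\,(K/\ell)^{2/p}.$$

*Part 3.* Take $K_1=K$. By rotation invariance we may fix $\Phi=[I_m,0]$ and take $U_1=G(G^TG)^{-1/2}$, with $G\in\mathbb R^{n\times r}$ standard Gaussian. Let $G_1$ be the first $m$ rows of $G$ and $G_2$ the remaining rows. Then
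$$B=n-m+\operatorname{tr}\big[G_2^TG_2(G_1^TG_1)^{-1}\big].$$
The inverse Wishart mean is $\mathbb E(G_1^TG_1)^{-1}=I/(p-1)$ [14, Section 3.2]. So $\mathbb EB=(n-m)(1+r/(p-1))$. Together with (19) and Lemma 3, this proves (10). ∎

*Proof of Corollary 1:* Note that $a^2\log(ea)\le a^3$. The choice $a=1$ in (9) gives $\Lambda_{\rm enc}\ge cK^{2/p}$. The choice $a=\min\{1+r/p,K^{1/3}\}$ gives $\Lambda_{\rm enc}\ge ca$. These two bounds and the upper bound in (9) prove part 1.

For part 2, take $a=1$ if $r\le p$. In the other case take $a=1+r/p$, and note that $a^{6/p}\le e^6$.

The first claim of part 3 is immediate from (9). For the converse, we may assume $A\ge2c$, with $c$ as in (9). The choice $a=1$ gives $p\ge2\log K/\log(A/c)$. If $K\ge(2A/c)^3$, the choice $a=\min\{1+r/p,2A/c\}$ is admissible and gives $a\le A/c$. This forces $1+r/p\le A/c$, and hence $p\ge cr/A$. ∎

## VI. REFERENCES

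[1] M.-Y. Chen, F. Renna, and M. R. D. Rodrigues, "Signal reconstruction in the presence of side information: The impact of projection kernel design," in *Proc. IEEE ICASSP*, 2016.

[2] F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," *IEEE Trans. Signal Process.*, vol. 62, no. 9, 2014.

[3] F. Renna, L. Wang, X. Yuan, J. Yang, G. Reeves, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[4] M.-Y. Chen, F. Renna, and M. R. D. Rodrigues, "On the design of linear projections for compressive sensing with side information," in *Proc. IEEE ISIT*, 2016.

[5] P. Song, J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Measurement matrix design for compressive sensing with side information at the encoder," in *Proc. IEEE Statistical Signal Processing Workshop*, 2016.

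[6] G. Yu and G. Sapiro, "Statistical compressed sensing of Gaussian mixture models," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.

[8] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

[9] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, 2009.

[10] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," in *Proc. ICML*, 2021.

[11] B. Adcock and N. Huang, "How many measurements are enough? Bayesian recovery in inverse problems with general distributions," arXiv:2505.10630, 2025.

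[12] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[13] A. Barron, L. Birgé, and P. Massart, "Risk bounds for model selection via penalization," *Probab. Theory Related Fields*, vol. 113, 1999.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[16] O. Ortega-Moreno, "An optimal plank theorem," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[17] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, no. 2, 1991.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.
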